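\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\To}{\rightrightarrows}

\title{Moving Kernels in the Semidefinite Proximal Point Algorithm\\
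and Sharp Thresholds for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semidefinite proximal point algorithm of Li, Rockafellar and Sun lets
the metric vary but keeps its kernel fixed. Here we determine how fast the
kernel may move. The metrics have finite total variation and are uniformly
positive definite on their ranges, and the one-bounded-fiber condition is
imposed only on their limit. Suppose that the gaps between consecutive
kernels are bounded by a nonincreasing sequence $\theta_k$ and that the
stepsizes $c_k$ are nondecreasing. Then convergence is guaranteed for every
maximal monotone mapping with a zero if and only if
$\sum_k2^{-k}\log(c_k/\theta_k)=\infty$. With bounded stepsizes, the
threshold is thus doubly exponential.

Structure in the mapping changes the threshold. For piecewise polyhedral
mappings the exact condition is that $c_k\to\infty$ or
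$\liminf\theta_k^{1/k}=0$. Convex minimization needs no condition. The
semi-proximal augmented Lagrangian method with a fixed penalty tolerates
gaps of order $q^k$ if and only if $q\le1/\sqrt2$; for each larger $q$ it
can diverge on a piecewise linear problem in three variables. The same
thresholds govern progressive decoupling with moving brackets. The
convergence results allow inexact steps, and the counterexamples use exact
ones.
\end{abstract}

\section{Introduction}

Consider the problem of finding a zero of a maximal monotone mapping $T$ on
a finite-dimensional Hilbert space $\HH$. With stepsizes $c_k>0$ and
self-adjoint operators $B_k\succeq0$, the proximal point algorithm (PPA)
passes from $z^k$ to a solution of
\begin{equation}\label{eq:ppa}
  0\in T(z^{k+1})+c_k^{-1}B_k(z^{k+1}-z^k).
\end{equation}
For uniformly positive definite $B_k$, summable changes of the metric do no
harm to convergence \cite{Rockafellar1976,CombettesVu,Rockafellar2023}. Li,
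Rockafellar and Sun \cite{LRS} extend this principle to semidefinite $B_k$
with a common kernel. They split each iterate into an active component in
the range of $B_k$ and a completion in its kernel. The active components
follow a positive definite PPA of their own. If one fiber of possible
completions is bounded, then the full iterates are bounded as well, and
their cluster points are zeros of $T$.

That analysis depends on the completions never influencing the active
components. Once the kernel turns, part of the last completion becomes
active. A turning kernel is to be expected when a low-rank proximal term is
updated in quasi-Newton fashion, or when the brackets in progressive
decoupling are revised during the computation. How fast, then, may the
kernel move before the one-bounded-fiber condition stops ensuring
convergence? The positive definite theory suggests that summable motion is
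enough. We show that it is far from enough, and we find the exact
requirement.

The starting point is that one bounded fiber is equivalent to a global
estimate under which completions grow at most quadratically. If the active
component has size $R_k$ and the kernel turns by $\theta_k$, the next active
component can therefore have size $\theta_kR_k^2/c_k$. Our first main result
says that this quadratic recursion decides the matter. For nonincreasing
bounds $\theta_k$ and nondecreasing stepsizes, convergence is guaranteed
for all maximal monotone mappings precisely when
\begin{equation}\label{eq:threshold}
  \sum_{k=0}^\infty2^{-k}\log\frac{c_k}{\theta_k}=\infty .
\end{equation}
With a fixed stepsize, decay like $\exp(-2^k/k)$ is sufficient and decay
like $\exp(-2^k/k^2)$ is not. The series has the form introduced by Brjuno
\cite{Brjuno} for small divisor problems, where it also comes from a
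quadratic recursion.

Our second main result concerns piecewise polyhedral mappings. Their
iterates can grow only geometrically, and the exact condition becomes that
$c_k\to\infty$ or $\liminf\theta_k^{1/k}=0$. The third concerns convex
optimization. For $T=\partial f$, descent controls the completions and
finite variation of the metrics suffices. For the augmented Lagrangian
method (ALM) with a semidefinite proximal term, descent is replaced by an
energy that can at most double in one step. This yields the critical ratio
$1/\sqrt2$ for geometric kernel motion, regardless of the dimension and of
the value of the penalty parameter.

Several earlier studies treat a single semidefinite preconditioner
\cite{Ha,BCLN,XueZhang}. Variable semidefinite terms are often required to
decrease, as in \cite{BBC}. This makes the kernels nested, and hence
eventually constant in finite dimensions. The closest work that lets the
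kernel move is that of Lorenz, Marquardt and Naldi
\cite[Corollary~2.7]{LMN}, which covers the nonstationary Douglas--Rachford
method; see also \cite{LorenzTranDinh}. They prove weak convergence in
Hilbert space for admissible preconditioners of finite total variation,
assuming that the mappings $(B_k+T)^{-1}$ are uniformly Lipschitz
continuous. That assumption gives the completions linear growth, so none of
the thresholds above can appear. Our convergence theorems need neither
Lipschitz continuity nor uniqueness of the steps. Our examples show that
the Lipschitz assumption cannot simply be removed from their theorem, even
for a piecewise polyhedral mapping with a unique zero.

Section~\ref{sec:growth} sets out the assumptions and proves the growth
estimate. Section~\ref{sec:criterion} derives a necessary and sufficient
condition for convergence of an individual sequence of iterates.
Section~\ref{sec:thresholds} establishes the thresholds for general and
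piecewise polyhedral mappings. Convex minimization and the ALM are treated
in Section~\ref{sec:convex}, and progressive decoupling in
Section~\ref{sec:decoupling}. Section~\ref{sec:conclusion} has closing
comments.

\medskip
\noindent\textbf{Notation.}
Every space is a finite-dimensional Hilbert space. The graph, range and
zero set of $T$ are $\gph T$, $\rge T$ and $\zer T$. We call $T$
\emph{piecewise polyhedral} if its graph is a finite union of polyhedral
convex sets. Operators written $B\succeq0$ are self-adjoint, and
$\norm z_B:=\inner{Bz}{z}^{1/2}$. Following \cite{BCLN}, $B$ is
\emph{admissible} for $T$ if $(B+T)^{-1}B$ is single-valued and defined
everywhere. We abbreviate $\norm\cdot_{B_k}$ to $\norm\cdot_k$, write $P_k$
for the orthogonal projection onto $\rge B_k$, and set
$\log(1/0):=+\infty$. The indicator function of a set $C$ is $\iota_C$. We
repeatedly use the following elementary fact about nonnegative sequences:
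\begin{equation}\label{eq:gronwall}
  R_{k+1}\le(1+\delta_k)R_k+a_k\ \text{for large }k,\quad
  \sum_k\delta_k<\infty
  \quad\Longrightarrow\quad
  R_k=O\Bigl(1+\sum_{j<k}a_j\Bigr).
\end{equation}

\section{Moving kernels and growth of completions}\label{sec:growth}

We work with the following metrics. They include those of
\cite[Assumption~4.2]{LRS}, for which $P_k$ is constant.

\begin{assumption}\label{ass:metric}
There are $b\ge\beta>0$ with $\beta P_k\preceq B_k\preceq bP_k$ for all $k$.
Moreover, $\sum_k\norm{B_{k+1}-B_k}<\infty$ and $c_{\min}:=\inf_kc_k>0$.
\end{assumption}

Set
\[
  \eta_k:=\beta^{-1}\norm{B_{k+1}-B_k},\qquad
  \tau_k:=\norm{P_{k+1}-P_k},\qquad
  \rho_k:=\sup_{j\ge k}\frac{\tau_j}{c_j}.
\]
Thus $\tau_k$ is the gap between $\ker B_k$ and $\ker B_{k+1}$. In terms of
the pseudoinverse, $P_{k+1}(I-P_k)=B_{k+1}^\dagger(B_{k+1}-B_k)(I-P_k)$, so
this operator has norm at most $\eta_k$. Exchanging the indices and taking
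adjoints gives the same bound for $(I-P_{k+1})P_k$. The difference of the
two is $P_{k+1}-P_k$, whence $\tau_k\le2\eta_k$. In particular,
$\sum_k\tau_k<\infty$ and $\rho_k\downarrow0$.

It follows that $B_k$ has a limit $B_\infty$ and that $P_k$ converges to an
orthogonal projection $P_*$ with $\beta P_*\preceq B_\infty\preceq bP_*$.
We call
\[
  \HH=H_*\oplus H_{**},\qquad
  H_*:=\rge B_\infty=\rge P_*,\qquad H_{**}:=\ker B_\infty,
\]
the \emph{limiting splitting}. Its completion fibers, as introduced in
\cite{LRS}, are
\[
  T_{**}(z_*,w_*):=\set{z_{**}\in H_{**}\mid w_*\in T(z_*+z_{**})},
  \qquad z_*,w_*\in H_*.
\]

\begin{assumption}[One bounded fiber in the limit]\label{ass:fiber}
The mapping $T:\HH\To\HH$ is maximal monotone and has a zero, and some
completion fiber for the limiting splitting is nonempty and bounded.
\end{assumption}

If $\zer T$ is nonempty and bounded, every splitting has such a fiber. We
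need one result from \cite[Theorems~2.3 and~3.6]{LRS}. If a maximal monotone
$T$ has a nonempty bounded fiber for the splitting $\rge B\oplus\ker B$,
then its steps in the metric $B$ are \emph{implementable}: the inclusion
$0\in T(z)+c^{-1}B(z-x)$ has a solution for all $x\in\HH$ and $c>0$. Note
also that, by monotonicity, any two solutions have the same image $Bz$, and
therefore the same vector $w=c^{-1}B(x-z)\in T(z)$.

Translating the variable $z$ affects neither the assumptions nor the
algorithm. In the estimates below we accordingly take
\begin{equation}\label{eq:normalization}
  0\in T(0),\qquad\text{so that}\qquad
  \inner zw\ge0\quad\forall\,(z,w)\in\gph T.
\end{equation}
The next theorem makes the one-bounded-fiber condition quantitative. It
applies to all points of the graph, including those with $w\notin H_*$. For
$0\in\operatorname{int}(\rge T)$, estimates of this kind are classical
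\cite{Brezis}.

\begin{theorem}\label{thm:growth}
Let $T$ be maximal monotone with $0\in T(0)$, and fix any splitting
$\HH=H_*\oplus H_{**}$. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item Some completion fiber is nonempty and bounded.
\item There is $\kappa>0$ such that
\begin{equation}\label{eq:growth}
  \norm z\le\kappa\bigl(1+\norm{P_*z}+\norm w+\inner zw\bigr)
  \qquad\forall\,(z,w)\in\gph T.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Under (b), the fiber $T_{**}(0,0)$ contains $0$ and lies in the ball of
radius $\kappa$.

Suppose that (b) fails. Then there are $(z^\nu,w^\nu)\in\gph T$ along which
each of the four nonnegative terms on the right of \eqref{eq:growth} is
$o(\norm{z^\nu})$. Along a subsequence, $z^\nu/\norm{z^\nu}$ tends to a unit
vector $h\in H_{**}$. For any $(z,w)\in\gph T$,
\[
  0\le\frac{\inner{z^\nu-z}{w^\nu-w}}{\norm{z^\nu}}
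  \longrightarrow-\inner hw .
\]
Now let $(\hat z,\hat w)\in\gph T$ with $\hat w\in H_*$, and let $t\ge0$.
Since $\inner h{\hat w}=0$,
\[
  \inner{\hat z+th-z}{\hat w-w}\ge-t\inner hw\ge0
  \qquad\forall\,(z,w)\in\gph T.
\]
Maximality gives $\hat w\in T(\hat z+th)$. Thus every nonempty fiber
contains a ray, and (a) fails.
\end{proof}

\begin{corollary}\label{cor:uniform}
Let Assumptions~\ref{ass:metric} and~\ref{ass:fiber} and
\eqref{eq:normalization} hold. There is $k_0$ such that, for $k\ge k_0$,
the step \eqref{eq:ppa} is implementable and
\begin{equation}\label{eq:uniform}
  \norm z\le2\kappa\bigl(1+\norm{P_kz}+\norm w+\inner zw\bigr)
  \qquad\forall\,(z,w)\in\gph T.
\end{equation}
\end{corollary}

\begin{proof}
Inequality \eqref{eq:uniform} follows from \eqref{eq:growth} as soon as
$\kappa\norm{P_k-P_*}\le1/2$. By Theorem~\ref{thm:growth}, the splitting
induced by $B_k$ then has a nonempty bounded fiber.
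\end{proof}

\section{A criterion for convergence}\label{sec:criterion}

Assumptions~\ref{ass:metric} and~\ref{ass:fiber} are in force throughout
this section. Given tolerances $\eps_k\in[0,1]$ with
$\sum_k\eps_k<\infty$, we consider the inexact iteration
\begin{equation}\label{eq:run}
  w^{k+1}:=c_k^{-1}B_k(z^k+e^k-z^{k+1})\in T(z^{k+1}),
  \qquad \norm{e^k}_k\le\eps_k .
\end{equation}
This is the error criterion of \cite[Section~4.1]{LRS}, with the residual
in \eqref{eq:ppa} written as $c_k^{-1}B_ke^k$.

\begin{definition}
A sequence $\set{z^k}$ satisfying \eqref{eq:run} is a \emph{run}. It is
\emph{exact} if $e^k=0$ for all $k$. A run \emph{succeeds} if it is bounded,
$P_*z^k$ converges, and every cluster point is a zero of $T$.
\end{definition}

These are the conclusions obtained for a fixed kernel in
\cite[Theorem~4.3]{LRS}. If a run succeeds with $P_*z^k\to\bar z_*$ and
$T_{**}(\bar z_*,0)$ is a singleton, then $z^k$ itself converges. For any
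run, put
\[
  R_k:=1+\norm{z^k}_k,\qquad g_{k+1}:=\inner{z^{k+1}}{w^{k+1}},\qquad
  \eps_k':=\frac{\eps_k^2}{2c_{\min}} .
\]
The quantity $g_{k+1}$ plays two opposing roles. It bounds the completion,
and it also measures the progress made in the active component. The
following lemma records both.

\begin{lemma}\label{lem:estimates}
Under \eqref{eq:normalization}, every run satisfies
\begin{gather}
  \norm{P_kz^{k+1}}\le\frac{R_k}{\sqrt\beta},\qquad
  \norm{w^{k+1}}\le\frac{\sqrt b\,R_k}{c_k},\qquad
  0\le g_{k+1}\le\frac{R_k^2}{2c_k},\label{eq:crude}\\
  \inner{w^{k+1}}{z^k-z^{k+1}}
  \ge\frac{c_k}{2b}\norm{w^{k+1}}^2-\eps_k',\label{eq:descent}\\
  R_{k+1}\le(1+\eps_k+\eta_k)R_k+\sqrt b\,\tau_k\norm{z^{k+1}}
  -\frac{c_kg_{k+1}}{R_k}.\label{eq:transfer}
\end{gather}
Moreover, there are constants $K_1,K>0$ and summable $\delta_k\ge0$ such
that, for $k\ge k_0$,
\begin{gather}
  \norm{z^{k+1}}\le K_1(R_k+g_{k+1}),\label{eq:completion}\\
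  R_{k+1}\le(1+\delta_k)R_k+\Bigl(K\tau_k-\frac{c_k}{R_k}\Bigr)g_{k+1}.
  \label{eq:recursion}
\end{gather}
\end{lemma}

\begin{proof}
Let $d^k:=z^k+e^k-z^{k+1}$, so that
$c_k^2\norm{w^{k+1}}^2\le b\norm{d^k}_k^2$. For $\bar z\in\zer T$,
\begin{equation}\label{eq:fejer}
  \norm{z^k+e^k-\bar z}_k^2
  =\norm{z^{k+1}-\bar z}_k^2+\norm{d^k}_k^2
   +2c_k\inner{z^{k+1}-\bar z}{w^{k+1}},
\end{equation}
and all three terms on the right are nonnegative. Take $\bar z=0$ and put
$s:=\norm{z^k+e^k}_k\le\norm{z^k}_k+\eps_k\le R_k$. This gives
\eqref{eq:crude}. It also gives $2c_kg_{k+1}\le
s^2-\norm{z^{k+1}}_k^2\le2R_k(s-\norm{z^{k+1}}_k)$, and hence
\begin{equation}\label{eq:progress}
  1+\norm{z^{k+1}}_k\le R_k+\eps_k-c_kg_{k+1}/R_k .
\end{equation}
Inequality \eqref{eq:descent} follows from
\[
  c_k\inner{w^{k+1}}{z^k-z^{k+1}}=\inner{B_kd^k}{d^k-e^k}
  \ge\tfrac12\bigl(\norm{d^k}_k^2-\eps_k^2\bigr).
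\]

For any $z$, we have $\norm{P_kz}_{k+1}^2\le(1+\eta_k)\norm z_k^2$ and
\[
  \norm{(I-P_k)z}_{k+1}\le\sqrt b\,\norm{(P_{k+1}-P_k)(I-P_k)z}
  \le\sqrt b\,\tau_k\norm z .
\]
Therefore $\norm z_{k+1}\le(1+\eta_k)\norm z_k+\sqrt b\,\tau_k\norm z$.
Applying this to $z^{k+1}$ and using \eqref{eq:progress},
$\norm{z^{k+1}}_k\le R_k$ and $R_k\ge1$, we obtain \eqref{eq:transfer}.
Next, \eqref{eq:uniform} and \eqref{eq:crude} imply \eqref{eq:completion}.
Substitution into \eqref{eq:transfer} yields \eqref{eq:recursion} with
$K:=\sqrt b\,K_1$ and $\delta_k:=\eps_k+\eta_k+K\tau_k$.
\end{proof}

\begin{theorem}\label{thm:criterion}
For any run, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item The run succeeds.
\item The sequence $\set{R_k}$ is bounded.
\item $\tau_kR_k/c_k\to0$.
\item $\liminf_k\rho_kR_k=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
A translation changes $R_k$ by a bounded amount and $\rho_k\to0$, so we may
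assume \eqref{eq:normalization}. Clearly (a) implies (b), and (b) implies
both (c) and (d).

Under (c), the last term in \eqref{eq:recursion} is eventually nonpositive,
and (b) follows from \eqref{eq:gronwall}. Under (d), set
$\Gamma:=\prod_k(1+\delta_k)$ and choose $m\ge k_0$ with
$K\Gamma\rho_mR_m\le1$. We claim that
$R_k\le R_m\prod_{j=m}^{k-1}(1+\delta_j)$ for $k\ge m$. If this holds for
$k$, then $K\tau_kR_k/c_k\le K\rho_m\Gamma R_m\le1$, and
\eqref{eq:recursion} gives it for $k+1$. Thus (d) implies (b).

Finally, assume (b). The run is bounded by \eqref{eq:crude} and
\eqref{eq:completion}. For each $\bar z\in\zer T$, identity
\eqref{eq:fejer} then gives
\[
  \norm{z^{k+1}-\bar z}_{k+1}^2
  \le\norm{z^k-\bar z}_k^2-\norm{d^k}_k^2+O(\eps_k+\eta_k).
\]
Hence $\norm{z^k-\bar z}_k$ converges and $\norm{d^k}_k\to0$. Consequently
$w^k\to0$, and every cluster point is a zero because $\gph T$ is closed.
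Choosing $\bar z$ to be a cluster point, we find
$\norm{z^k-\bar z}_k\to0$, so $P_k(z^k-\bar z)\to0$. Since the run is
bounded and $P_k\to P_*$, we conclude that $P_*z^k\to P_*\bar z$.
\end{proof}

In particular, a run can fail only by being unbounded. Linear growth of the
completions excludes this.

\begin{corollary}\label{cor:linear}
A run with $\norm{z^{k+1}}=O(\max_{j\le k}R_j)$ succeeds.
\end{corollary}

\begin{proof}
The hypothesis is unaffected by translation. By \eqref{eq:transfer}, the
numbers $\bar R_k:=\max_{j\le k}R_j$ satisfy
$\bar R_{k+1}\le(1+\eps_k+\eta_k+O(\tau_k))\bar R_k$, so they are bounded.
\end{proof}

\begin{remark}
If the mappings $(B_k+c_kT)^{-1}$ are uniformly Lipschitz continuous, as in
\cite{LMN}, then $\norm{z^{k+1}}=O(R_k)$ and Corollary~\ref{cor:linear}
applies. Without such information, Theorem~\ref{thm:criterion}(c) supplies
a computable safeguard, since $R_k$ is known when $B_{k+1}$ is chosen. It
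is enough to enforce $\tau_k\le\zeta_kc_k/R_k$ for some sequence
$\zeta_k\to0$, which need not be summable.
\end{remark}

\section{Sharp thresholds for kernel motion}\label{sec:thresholds}

We turn to bounds on the kernel motion that are prescribed in advance.

\begin{definition}[Safe schedule]
A \emph{schedule} consists of a nonincreasing sequence $\theta_k>0$ and a
nondecreasing sequence of stepsizes $c_k>0$. It is \emph{safe} for a class
of mappings if every run succeeds whenever $T$ belongs to the class,
Assumptions~\ref{ass:metric} and~\ref{ass:fiber} hold, and
$\tau_k\le\theta_k$ for all $k$.
\end{definition}

Under a schedule one has $\rho_k\le\theta_k/c_k$.

\subsection{General maximal monotone mappings}

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{ass:metric} and~\ref{ass:fiber}, every run succeeds
if
\begin{equation}\label{eq:rho-threshold}
  \sum_{k=0}^\infty2^{-k}\log(1/\rho_k)=\infty .
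\end{equation}
A schedule is safe for the class of all maximal monotone mappings if and
only if it satisfies \eqref{eq:threshold}.
\end{theorem}

\begin{proof}
Suppose that a run fails. By Theorem~\ref{thm:criterion}, $\rho_kR_k$ is
bounded away from zero for large $k$. In particular, all $\rho_k$ are
positive. By \eqref{eq:recursion} and \eqref{eq:crude}, there are $m$ and
$K_2\ge1$ such that
\[
  R_{k+1}\le(1+\delta_k)R_k+\tfrac12K\rho_kR_k^2\le K_2\rho_kR_k^2
  \qquad\forall\,k\ge m.
\]
Take logarithms, divide by $2^{k+1}$ and sum. Since $R_n\ge1$,
\[
  \sum_{k=m}^{n-1}2^{-k-1}\log(1/\rho_k)\le2^{-m}\log R_m+\log K_2
  \qquad\forall\,n>m .
\]
Thus \eqref{eq:rho-threshold} fails. This proves the first assertion and
the sufficiency of \eqref{eq:threshold}. Necessity is shown by
Example~\ref{ex:general}.
\end{proof}

For a fixed kernel, $\rho_k=0$ and we recover the full-space conclusions of
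\cite[Theorem~4.3]{LRS}. In the example that completes the proof, every
step has exactly one solution, so the failure cannot be repaired by
selecting other completions.

\begin{example}\label{ex:general}
Let a schedule violate \eqref{eq:threshold}. Then there are a maximal
monotone $T:\RR^2\To\RR^2$ with $\zer T=\set0$, rank-one orthogonal
projections $B_k$ satisfying Assumption~\ref{ass:metric} with
$\tau_k\le\theta_k$, and an exact run with
$\norm{z^{k+1}}\ge c_0\,2^{2^k}$. The mapping $T$ is strictly monotone, and
every $B\succeq0$ is admissible for it.
\end{example}

\begin{proof}[{\bf Detail}]
Put $\gamma_k:=\min\set{\theta_k,2^{-k-1}}$ and
$\phi_k:=\sum_{j<k}\gamma_j\in[0,1]$. Let
\[
  n_k:=(\cos\phi_k,\sin\phi_k),\qquad m_k:=(-\sin\phi_k,\cos\phi_k),
\]
and let $B_k$ project onto $\RR n_k$. Then
$\norm{B_{k+1}-B_k}=\tau_k=\sin\gamma_k\le\theta_k$. Define
\[
  \sigma_k:=\frac{c_k\sin\gamma_k}{2c_{k+1}}\in(0,1),\qquad
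  \Lambda:=\sum_{k}2^{-k}\log(1/\sigma_k).
\]
Both $\log(c_k/c_0)$ and $\log(\theta_0/\theta_k)$ are nonnegative. As
\eqref{eq:threshold} fails, both are summable against $2^{-k}$. Together
with $\sin\gamma_k\ge\gamma_k/2$, this shows $\Lambda<\infty$.

Define positive numbers $\omega_k$ and $a_k=c_k\omega_k$ by
\begin{equation}\label{eq:ak}
  \omega_0:=2\exp\Lambda,\qquad
  2a_{k+1}=a_k(\cos\gamma_k+\omega_k\sin\gamma_k).
\end{equation}
Then $\omega_{k+1}\ge\sigma_k\omega_k^2$, and therefore
\[
  2^{-k}\log(\sigma_k\omega_k)
  \ge\log\omega_0-\sum_{j<k}2^{-j-1}\log\frac1{\sigma_j}
     -2^{-k}\log\frac1{\sigma_k}\ge\log2 .
\]
Hence $\omega_k\ge\sigma_k\omega_k\ge2^{2^k}$,
$\omega_{k+1}\ge2\omega_k$ and $a_{k+1}\ge2a_k$. Set
\[
  z^0:=2a_0n_0,\qquad z^{k+1}:=a_kn_k+a_k\omega_km_k,\qquad
  w^{k+1}:=\omega_kn_k .
\]
By \eqref{eq:ak}, $\inner{n_k}{z^k}=2a_k$ for every $k$. Thus
$B_k(z^k-z^{k+1})=a_kn_k=c_kw^{k+1}$. Also
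$\norm{z^{k+1}}\ge a_k\ge c_0\,2^{2^k}$.

It remains to place these pairs in the graph of a suitable mapping. For
$j<k$ and $\psi:=\phi_k-\phi_j\in[0,1]$,
\begin{align*}
  \inner{z^{k+1}-z^{j+1}}{w^{k+1}-w^{j+1}}
  &=a_k\omega_k+a_j\omega_j-(a_k\omega_j+a_j\omega_k)\cos\psi
    +\omega_j\omega_k(a_k-a_j)\sin\psi\\
  &\ge(a_k-a_j)(\omega_k-\omega_j)\ge\tfrac14a_k\omega_k .
\end{align*}
Moreover, $\norm{z^{k+1}}\le\frac32a_k\omega_k$,
$\norm{z^{j+1}}\le\frac38a_k\omega_k$ and
$\inner{z^{k+1}}{w^{k+1}}=a_k\omega_k$. Consequently, any two points of
$G:=\set{(0,0)}\cup\set{(z^k,w^k)\mid k\ge1}$ satisfy
\[
  \inner{z-z'}{w-w'}\ge\tfrac18\norm{z-z'} .
\]
The mapping $D(z):=z/(16\sqrt{1+\norm z^2})$ is the gradient of a strictly
convex function, and $\norm{D(z)}\le1/16$. The set
$\set{(z,w-D(z))\mid(z,w)\in G}$ is therefore monotone. Let $T_0$ be a
maximal monotone extension of it, and put $T:=T_0+D$. This mapping is
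maximal monotone \cite[Corollary~12.44]{RW} and strictly monotone, and its
graph contains $G$. Hence $\zer T=\set0$, so the steps in every metric are
implementable. Their solutions are unique by strict monotonicity.
\end{proof}

\subsection{Piecewise polyhedral mappings}

The next inequality prevents the repeated squaring seen in
Example~\ref{ex:general}.

\begin{lemma}\label{lem:polyhedral}
Let $T$ be monotone and piecewise polyhedral with $0\in T(0)$. There is
$\lambda>0$ such that
\[
  \inner z{w'}\le\inner zw+\lambda(1+\norm w)\norm{w'}
  \qquad\forall\,(z,w)\in\gph T,\ \ w'\in\rge T.
\]
\end{lemma}

\begin{proof}
It suffices to treat points $(z,w)$ in one polyhedral piece
$\set{(z,w)\mid Ez\le a+Fw}$ of the graph. Let
$Z_w:=\set{z\mid Ez\le a+Fw}$. Each $z\in Z_w$ can be written as
$z=\tilde z+h$, where $Eh\le0$ and $\tilde z$ is a convex combination of
vertices of the pointed polyhedron $Z_w\cap(\ker E)^\perp$. Each vertex is
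the unique solution in $(\ker E)^\perp$ of a subsystem of $Ez=a+Fw$. There
are finitely many subsystems, so $\norm{\tilde z}\le\lambda(1+\norm w)$ with
$\lambda$ independent of $(z,w)$.

Since $w\in T(\tilde z+th)$ for all $t\ge0$, monotonicity gives
$\inner h{w'}\le\inner hw$ and $\inner{\tilde z}w\ge0$. Thus
$\inner z{w'}\le\inner{\tilde z}{w'}+\inner hw
\le\norm{\tilde z}\norm{w'}+\inner zw$.
\end{proof}

\begin{theorem}\label{thm:polyhedral}
Let Assumptions~\ref{ass:metric} and~\ref{ass:fiber} hold with $T$
piecewise polyhedral.
\begin{enumerate}[label=(\roman*)]
\item There is $\mu>1$, depending only on $T$, $b$ and $c_{\min}$, such that
every run succeeds if $\liminf_k\mu^k\rho_k=0$.
\item There is $\bar c>0$, depending only on $T$, $b$ and $H_*$, such that
every run succeeds if $c_k\ge\bar c$ for all large $k$.
\end{enumerate}
A schedule is safe for the class of piecewise polyhedral maximal monotone
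mappings if and only if
\begin{equation}\label{eq:poly-threshold}
  c_k\to\infty\qquad\text{or}\qquad\liminf_{k\to\infty}\theta_k^{1/k}=0 .
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq:normalization}. For $k\ge1$, inequality \eqref{eq:descent}
and Lemma~\ref{lem:polyhedral} give
\begin{equation}\label{eq:poly-energy}
  g_{k+1}+\frac{c_k}{2b}\norm{w^{k+1}}^2
  \le\inner{z^k}{w^{k+1}}+\eps_k'
  \le g_k+\lambda(1+\norm{w^k})\norm{w^{k+1}}+\eps_k' .
\end{equation}

For (i), set $a:=c_{\min}/(4b)$ and $E_k:=1+g_k+a\norm{w^k}^2$. Young's
inequality in \eqref{eq:poly-energy} yields
\[
  E_{k+1}\le1+g_k+\frac{\lambda^2}{2a}\bigl(1+\norm{w^k}^2\bigr)
  +\frac1{2c_{\min}}\le\mu E_k
\]
for a constant $\mu>1$ determined by $\lambda$, $b$ and $c_{\min}$. Hence
$g_k=O(\mu^k)$, and then $R_k=O(\mu^k)$ by \eqref{eq:recursion} and
\eqref{eq:gronwall}. Theorem~\ref{thm:criterion}(d) applies.

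For (ii), set $\bar c:=2b\lambda(4\kappa+1)$ and
$F_k:=g_k+\frac\lambda2\norm{w^k}^2$, and let $k$ be large. If
$\norm{w^{k+1}}>1/(4\kappa)$, then
\[
  \lambda(1+\norm{w^k})\norm{w^{k+1}}
  \le\lambda\bigl(4\kappa+\tfrac12\bigr)\norm{w^{k+1}}^2
     +\tfrac\lambda2\norm{w^k}^2,
\]
and \eqref{eq:poly-energy} gives $F_{k+1}\le F_k+\eps_k'$. Otherwise,
$2\kappa g_{k+1}\le\frac12\norm{z^{k+1}}$. This term can be absorbed on the
left of \eqref{eq:uniform}, so \eqref{eq:crude} bounds $\norm{z^{k+1}}$, and
with it $F_{k+1}$, by a constant multiple of $R_k$. In both cases,
\[
  F_{k+1}\le\max\set{F_k+\eps_k',\,K_3R_k}
\]
for a constant $K_3$. As $\sum_k\eps_k'<\infty$, it follows that
$g_{k+1}\le F_{k+1}=O(\max_{j\le k}R_j)$. The run succeeds by
\eqref{eq:completion} and Corollary~\ref{cor:linear}.

Parts (i) and (ii) show that \eqref{eq:poly-threshold} is sufficient. If it
fails, then $c_k$ is bounded and $\theta_k\ge\theta q^k$ for some
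$\theta>0$ and $q\in(0,1)$. Example~\ref{ex:polyhedral} shows that such a
schedule is not safe.
\end{proof}

The two remaining examples use the same metrics. For $p\in\RR^2$, define
$Q_p\succeq0$ on $\RR^2\times\RR$ by
\begin{equation}\label{eq:Qp}
  Q_p(\xi,t):=\bigl(\xi+tp,\ \inner p{\xi+tp}\bigr),
  \qquad\text{so that}\qquad \norm{(\xi,t)}_{Q_p}=\norm{\xi+tp}.
\end{equation}
Its nonzero eigenvalues are $1$ and $1+\norm p^2$. Its kernel is spanned by
$(-p,1)$ and has gap at most $\norm p$ from $\ker Q_0$. If
$\norm{p_k}\le\frac12\theta q^k$ with $q\in(0,1)$, the operators $Q_{p_k}$
therefore satisfy Assumption~\ref{ass:metric} with $\tau_k\le\theta q^k$.

\begin{example}\label{ex:polyhedral}
Let $\theta>0$, $q\in(0,1)$ and $0<\inf_kc_k\le\sup_kc_k<\infty$. Let
$J(\xi_1,\xi_2):=(-\xi_2,\xi_1)$ and $M:=2q^{-1}\sup_kc_k$. On
$\RR^2\times\RR$, set
\[
  T(\xi,t):=\set{-M^{-1}J\xi}\times\partial|t|,\qquad
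  B_k:=Q_{p_k},\qquad p_k:=\tfrac12\theta q^kJ^k(1,0).
\]
Then $T$ is maximal monotone and piecewise polyhedral, $\zer T=\set0$, and
all $B_k$ and their limit are admissible. For a nonempty open set of
starting points, the exact run satisfies $\norm{z^k}\to\infty$.
\end{example}

\begin{proof}[{\bf Detail}]
The stated properties of $T$ are immediate, and they make all steps
implementable. In a step with metric $Q_p$, the vectors $w$ and $\xi+tp$ are
uniquely determined, and $w$ determines $\xi$. This determines $t$ when
$p\ne0$. When $p=0$, the step requires $0\in\partial|t|$, so $t=0$.

Write $s_k:=\frac12\theta q^k$ and $n_k:=J^k(1,0)$, so that $p_k=s_kn_k$ and
$n_{k+2}=-n_k$. Let $z^k=(\xi^k,t^k)$ with
$\xi^k=\alpha_kn_k+\sigma_kn_{k+1}$, where $\alpha_0>0$, $\sigma_0>2M/s_0$,
$t^0>0$ and
\[
  \alpha_{k+1}:=\frac M{s_k},\qquad
  \sigma_{k+1}:=\frac M{c_k}\Bigl(\sigma_k-\frac M{s_k}\Bigr),\qquad
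  t^{k+1}:=t^k+\frac1{s_k}
  \Bigl(\alpha_k+\sigma_{k+1}-\frac{c_k}{s_k}\Bigr).
\]
If $\sigma_k\ge2M/s_k$, then $\sigma_{k+1}\ge\sigma_k/q\ge2M/s_{k+1}$. By
induction, $\sigma_k\to\infty$ and $\sigma_{k+1}>c_k/s_k$, so
$t^{k+1}>t^k>0$. Put
\[
  u:=-M^{-1}J\xi^{k+1}=s_k^{-1}n_k+M^{-1}\sigma_{k+1}n_{k+1}.
\]
Then $(u,1)\in T(z^{k+1})$ and $\inner{p_k}u=1$. Furthermore,
\[
  \xi^k-\xi^{k+1}+(t^k-t^{k+1})p_k
  =\frac{c_k}{s_k}\,n_k+(\sigma_k-\alpha_{k+1})n_{k+1}=c_ku .
\]
By \eqref{eq:Qp}, $B_k(z^k-z^{k+1})=c_k(u,1)$, so $\set{z^k}$ is the exact
run from $z^0$.
\end{proof}

\section{Convex minimization and augmented Lagrangian steps}
\label{sec:convex}

Let $\varphi:X\times Y\to(-\infty,+\infty]$ be closed, proper and convex,
and consider the minimization of $\varphi(\cdot,0)$. Its Lagrangian saddle
mapping on $\HH=X\times Y$ is
\begin{equation}\label{eq:saddle}
  T_\ell(x,y):=\set{(v,u)\mid(v,y)\in\partial\varphi(x,u)}.
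\end{equation}
Being a partial inverse of $\partial\varphi$, it is maximal monotone
\cite{Spingarn}. The case $Y=\set0$ is that of a subdifferential. If
$(\bar x,\bar y)$ is a zero, replacing $\varphi(x,u)$ by
$\varphi(\bar x+x,u)-\inner{\bar y}u-\varphi(\bar x,0)$ translates that zero
to the origin. In the proofs we may thus assume
\begin{equation}\label{eq:phi-normal}
  \varphi\ge0=\varphi(0,0).
\end{equation}
Along a run for $T_\ell$, write $z^k=(x^k,y^k)$, $w^k=(v^k,u^k)$ and
$\varphi_k:=\varphi(x^k,u^k)$, which is finite for $k\ge1$. These function
values can replace $g_k$ in \eqref{eq:completion}.

\begin{lemma}\label{lem:values}
Let Assumptions~\ref{ass:metric} and~\ref{ass:fiber} hold for $T_\ell$, with
\eqref{eq:phi-normal} and $H_{**}\subset X\times\set0$. Then every run
satisfies $\norm{z^{k+1}}=O(R_k+\varphi_{k+1})$.
\end{lemma}

\begin{proof}
We claim that, for some $\kappa_1>0$,
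\[
  \norm z\le\kappa_1\bigl(1+\norm{P_*z}+\norm u+\varphi(x,u)\bigr)
  \qquad\forall\,z=(x,y)\in\HH,\ u\in Y.
\]
Otherwise there are $z^\nu$ and $u^\nu$ along which each term on the right
is $o(\norm{z^\nu})$, and we may assume that $z^\nu/\norm{z^\nu}$ tends to a
unit vector $(h,0)\in H_{**}$. For $t\ge0$, lower semicontinuity, convexity
and \eqref{eq:phi-normal} give
\[
  \varphi(th,0)
  \le\liminf_\nu\varphi\Bigl(\frac{t\,(x^\nu,u^\nu)}{\norm{z^\nu}}\Bigr)
  \le\lim_\nu\frac{t\,\varphi(x^\nu,u^\nu)}{\norm{z^\nu}}=0 .
\]
Thus $(th,0)\in H_{**}\cap\zer T_\ell$ for all $t\ge0$, which contradicts
\eqref{eq:growth}. This proves the claim. For large $k$ we may replace $P_*$
by $P_k$ and $\kappa_1$ by $2\kappa_1$. The assertion now follows from
\eqref{eq:crude}.
\end{proof}

\subsection{Convex minimization}

\begin{theorem}\label{thm:minimization}
Let $T=\partial f$ with $f$ closed, proper and convex. Under
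Assumptions~\ref{ass:metric} and~\ref{ass:fiber}, every run succeeds. In
particular, every schedule is safe for subdifferentials.
\end{theorem}

\begin{proof}
The subgradient inequality and \eqref{eq:descent} give
$f(z^{k+1})\le f(z^k)+\eps_k'$ for $k\ge1$, so these values are bounded
above. Lemma~\ref{lem:values} with $Y=\set0$ yields
$\norm{z^{k+1}}=O(R_k)$, and Corollary~\ref{cor:linear} applies.
\end{proof}

\subsection{The critical ratio for augmented Lagrangian steps}

Take $B_k=\diag(A_k,I)$, where $A_k\succeq0$ acts on $X$. By
\eqref{eq:saddle}, an exact step for $T_\ell$ is
\begin{equation}\label{eq:alm}
\begin{aligned}
  (x^{k+1},u^{k+1})&\in\argmin_{x,u}
  \Bigl\{\varphi(x,u)-\inner{y^k}u+\frac{c_k}2\norm u^2
  +\frac1{2c_k}\norm{x-x^k}_{A_k}^2\Bigr\},\\
  y^{k+1}&=y^k-c_ku^{k+1}.
\end{aligned}
\end{equation}
This is the \emph{semi-proximal ALM}; see, for instance, \cite{CLST}. The
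choices $A_k=0$ and $A_k=I$ give the ALM and the proximal method of
multipliers \cite{Rockafellar1976ALM}. By a run of this method we mean a run
\eqref{eq:run} with $e^k\in X\times\set0$, so that the multiplier update
remains exact. Here $\tau_k$ is the gap between $\ker A_k$ and
$\ker A_{k+1}$.

\begin{theorem}\label{thm:alm}
Let Assumptions~\ref{ass:metric} and~\ref{ass:fiber} hold for $T_\ell$ and
$B_k=\diag(A_k,I)$, and let $c_k$ be nondecreasing. If
$\tau_k=O(2^{-k/2})$, then every run of the semi-proximal ALM succeeds.

For $c,\theta>0$ and $q\in(0,1)$, the schedule $c_k=c$,
$\theta_k=\theta q^k$ is safe for the semi-proximal ALM if and only if
$q\le1/\sqrt2$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:phi-normal}, and let $k\ge1$. The argument for
\eqref{eq:descent}, applied to the $X$-block, shows that
$\inner{v^{k+1}}{x^k-x^{k+1}}\ge-\eps_k'$. Since
$(v^{k+1},y^{k+1})\in\partial\varphi(x^{k+1},u^{k+1})$, we obtain
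\begin{equation}\label{eq:alm-values}
  \varphi_{k+1}\le\varphi_k+\inner{y^{k+1}}{u^{k+1}-u^k}+\eps_k' .
\end{equation}
Expanding the squares with $y^k=y^{k+1}+c_ku^{k+1}$ gives the identity
\begin{multline}\label{eq:alm-identity}
  \inner{y^{k+1}}{u^{k+1}-u^k}+\frac{c_k}2\norm{u^{k+1}}^2
  +\frac1{4c_k}\norm{y^{k+1}}^2\\
  =c_k\norm{u^k}^2+\frac1{2c_k}\norm{y^k}^2
  -\frac1{4c_k}\norm{y^{k+1}+2c_ku^k}^2 .
\end{multline}
Define the energy
\[
  V_k:=\varphi_k+\frac{c_k}2\norm{u^k}^2+\frac1{4c_k}\norm{y^k}^2\ge0 .
\]
From $c_{k+1}\ge c_k$, \eqref{eq:alm-values} and \eqref{eq:alm-identity},
\[
  \frac{c_k}{c_{k+1}}V_{k+1}
  \le\varphi_{k+1}+\frac{c_k}2\norm{u^{k+1}}^2
     +\frac1{4c_k}\norm{y^{k+1}}^2
  \le2V_k-\varphi_k+\eps_k' .
\]
Dividing by $2^{k+1}c_k$ and summing, we find
$\sum_{k\ge1}\varphi_k/(2^kc_k)<\infty$. Hence $\varphi_k=o(2^kc_k)$.

By Lemma~\ref{lem:values} and \eqref{eq:transfer},
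\[
  R_{k+1}\le\bigl(1+\eps_k+\eta_k+O(\tau_k)\bigr)R_k
  +O(\tau_k\varphi_{k+1}),
\]
and the last term is $o(2^{k/2}c_{k+1})$. As $c_k$ is nondecreasing,
\eqref{eq:gronwall} gives $R_k=o(2^{k/2}c_k)$. Therefore
$\tau_kR_k/c_k\to0$, and the run succeeds by Theorem~\ref{thm:criterion}.
This proves the first assertion and safety for $q\le1/\sqrt2$. The next
example excludes every larger $q$.
\end{proof}

\begin{example}\label{ex:alm}
Let $c,\theta>0$ and $1/\sqrt2<q<1$, and choose $\gamma>0$ with
$c^2\gamma^2<q^2-\frac12$. Consider the problem
\[
  \text{minimize }|t|\quad\text{over }x=(\xi,t)\in\RR^2\times\RR
  \quad\text{subject to }\gamma\xi=0,
\]
whose only primal--dual solution is the origin. There are operators $A_k$
for which Assumption~\ref{ass:metric} holds with $\tau_k\le\theta q^k$, every
subproblem in \eqref{eq:alm} with $c_k=c$ has a unique solution, and some
exact run has $\norm{x^k}\to\infty$ and $\norm{y^k}\to\infty$.
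\end{example}

\begin{proof}[{\bf Detail}]
Here $\varphi(x,u)=|t|+\iota_{\set0}(\gamma\xi+u)$ and
\[
  T_\ell(\xi,t,y)=\set{\gamma y}\times\partial|t|\times\set{-\gamma\xi}.
\]
We take $A_k=Q_{p_k}$ with $p_k\ne0$. Existence and uniqueness of the steps
follow as in Example~\ref{ex:polyhedral}. A point with $t^{k+1}>0$ solves
the $k$th step exactly when
\begin{equation}\label{eq:alm-example}
  y^{k+1}=y^k+c\gamma\xi^{k+1},\qquad
  c\gamma y^{k+1}=\xi^k-\xi^{k+1}-(t^{k+1}-t^k)p_k,\qquad
  \gamma\inner{p_k}{y^{k+1}}=1 .
\end{equation}
Identify $\RR^2$ with $\mathbb C$ and put
\[
  \nu:=\tfrac12+i\sqrt{q^2-\tfrac14},\qquad
  \chi:=-\frac{(1-\nu)^2}{c\gamma}-c\gamma .
\]
Then $|\nu|=q$ and $\re\chi=(q^2-\frac12-c^2\gamma^2)/(c\gamma)>0$. For
$\sigma>0$, set $t^0:=0$ and
\[
  y^k:=\sigma\nu^{-k},\qquad
  \xi^k:=\frac{1-\nu}{c\gamma}\,y^k,\qquad
  t^{k+1}:=t^k+\gamma\,|y^{k+1}|^2\re\chi,\qquad
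  p_k:=\frac{\chi\,y^{k+1}}{t^{k+1}-t^k}.
\]
The first equation in \eqref{eq:alm-example} holds because
$y^k=\nu y^{k+1}$. The second holds because
$\xi^k-\xi^{k+1}=(\chi+c\gamma)y^{k+1}$, and the third because
$\inner{\chi y}y=|y|^2\re\chi$. Finally,
$|p_k|=|\chi|\,q^{k+1}/(\sigma\gamma\re\chi)$, which is at most
$\frac12\theta q^k$ when $\sigma$ is large.
\end{proof}

\section{Progressive decoupling with moving brackets}\label{sec:decoupling}

Let $\Phi$ be a closed proper convex function, to be minimized over a
subspace $S$. Bracketed progressive decoupling \cite[Section~5]{LRS} is the
semidefinite PPA for the partial inverse of $\partial\Phi$ with respect to
$S$. This partial inverse is the mapping \eqref{eq:saddle} for $X=S$,
$Y=S^\perp$ and $\varphi(x,u)=\Phi(x+u)$. We let the brackets
$S_0^k\subset S\subset S_1^k$ depend on $k$. The metrics are then the
operators
\begin{equation}\label{eq:brackets}
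  B_k=\diag(A_k,D_k)\succeq0\ \text{ on }S\times S^\perp,\qquad
  \rge A_k=S_0^k,\qquad\rge D_k=(S_1^k)^\perp .
\end{equation}
In this section, safety refers to such metrics only. If $D_k=I$, so that
only the inner bracket moves, the method is \eqref{eq:alm} and
Theorem~\ref{thm:alm} gives the critical ratio $1/\sqrt2$. When both
brackets move, the thresholds of Section~\ref{sec:thresholds} return, even
though the problem is one of convex minimization. The proof uses the
representation of monotone mappings by saddle functions, an idea of Krauss
\cite{Krauss}, through the function of Fitzpatrick \cite{Fitzpatrick}.

\begin{corollary}\label{cor:decoupling}
For progressive decoupling with moving brackets, a schedule is safe
\begin{enumerate}[label=(\roman*)]
\item for all closed proper convex $\Phi$ if and only if
\eqref{eq:threshold} holds;
\item for all such $\Phi$ that are piecewise linear--quadratic if and only
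if \eqref{eq:poly-threshold} holds.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (ii), $\partial\Phi$ is piecewise polyhedral
\cite[Proposition~12.30]{RW}, and so is its partial inverse. Sufficiency
thus follows from Theorems~\ref{thm:general} and~\ref{thm:polyhedral}.

For necessity, let $T$, $B_k$ and $\set{z^k}$ on $\HH$ come from
Example~\ref{ex:general} in case (i), and from Example~\ref{ex:polyhedral}
in case (ii). On $\HH\times\HH$, take $S:=\HH\times\set0$ and
\[
  \Phi(x,u):=\sup_{(z,w)\in\gph T}
  \bigl\{\inner xw+\inner zu-\inner zw\bigr\}.
\]
This function is closed, proper and convex, and $\Phi(x,u)\ge\inner xu$ with
equality exactly on $\gph T$ \cite{Fitzpatrick}. In case (ii), direct
calculation gives the polyhedral function
\[
  \Phi\bigl((\xi,t),(\xi',t')\bigr)
  =\iota_{\set0}(\xi'+M^{-1}J\xi)+|t|+\iota_{[-1,1]}(t').
\]

At $(z,w)\in\gph T$, the supremum defining $\Phi$ is attained by $(z,w)$
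itself. Hence $(w,z)\in\partial\Phi(z,w)$, that is,
$(w,w)\in T_\ell(z,z)$. It follows that $(z^k,z^k)$ is an unbounded exact
run for $T_\ell$ with the metrics $\diag(B_k,B_k)$. These have the form
\eqref{eq:brackets} and satisfy Assumption~\ref{ass:metric} with the same
$\tau_k$.

It remains to check Assumption~\ref{ass:fiber}. If $(x,y)\in\zer T_\ell$,
then $(0,y)\in\partial\Phi(x,0)$, so $\Phi(x,0)+\Phi^*(0,y)=0$. Restricting
the supremum in the conjugate $\Phi^*$ to $\gph T$ shows that
$\Phi^*(0,y)\ge\Phi(y,0)\ge0$. Therefore $\Phi(x,0)=\Phi(y,0)=0$, which
means $x,y\in\zer T=\set0$. Thus $\zer T_\ell=\set0$, and the assumption
holds.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A moving kernel feeds the completions back into the active iteration, and
one bounded fiber limits that feedback only quadratically. The kernel
motion that can be prescribed safely depends on how fast the structure of
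the problem lets the iterates grow. We have determined it exactly for
monotone schedules in the general and piecewise polyhedral cases, and for
geometric schedules with a fixed penalty in the semi-proximal ALM. These
are worst-case thresholds for bounds fixed in advance. An implementation
that updates its kernel can avoid them by scaling each turn to the current
active iterate, as in Theorem~\ref{thm:criterion}(c).

\end{document}
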